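\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{On the Locality and Reciprocity of Equilibria\\ in the Homogeneous PageRank Maximization Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the network formation game in which every node places the same number $d$ of out-links so as to maximize its own PageRank centrality. Catalano, Castaldo, Como, and Fagnani proved that, in a strongly connected Nash equilibrium with $n$ nodes, every link has a return path of length at most $d$, and at least $n$ of the $nd$ links are reciprocated. We determine how far these bounds can be improved when the discount factor $\beta\in(0,1)$ is fixed and $d$ grows. First, every link has a return path of length at most $\log_\varphi\log d+O(1)$, where $\varphi$ is the golden ratio. Second, for every large $d$, some strongly connected strict equilibrium attains this length up to an additive constant. Third, for every large $d$, some strongly connected strict equilibrium has only $O(n)$ reciprocated links, so that almost all of its links are one-way. The implied constants depend on $\beta$ only.
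\end{abstract}

\section{Introduction}
The \emph{PageRank centrality} \cite{BP} of a node is the long-run frequency of its visits by a random walk with restarts. A node that controls its out-links can raise this frequency by pointing to nodes from which the walk comes back quickly. The resulting optimization problem, for one node or one group of nodes, is well understood \cite{AL,KNV,CJB}. Much less is known about the networks that arise when all nodes optimize at once.

Catalano, Castaldo, Como, and Fagnani \cite{CCCF}, extending \cite{IFAC}, studied this question for nodes with prescribed out-degrees. When all out-degrees equal $d$, they classified the strict and the recursive equilibria for $d\le2$. For general $d$, they proved two bounds showing that equilibria are rich in short cycles and undirected links. In a strongly connected Nash equilibrium with $n$ nodes, every link $(i,j)$ has a return path from $j$ to $i$ of length at most $d$, and at least $n$ links are reciprocated. To our knowledge, neither bound has been improved or shown to be of the right order.

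In this paper, we find the right order of both quantities, for a common out-degree $d$, a restart distribution with full support, and any fixed discount factor $\beta$ in $(0,1)$. With $\varphi=(1+\sqrt5)/2$ and constants depending on $\beta$ only, our results are the following.
\begin{itemize}
\item The locality bound $d$ can be replaced by $\log_\varphi\log d+O(1)$. For every large $d$, this is attained up to an additive constant by a strongly connected strict Nash equilibrium.
\item The reciprocity bound can be improved by a constant factor at most. For every large $d$, there is a strongly connected strict Nash equilibrium in which only a fraction $O(1/d)$ of the links are reciprocated.
\end{itemize}

In the closely related game of Hopcroft and Sheldon \cite{HS}, further analyzed in \cite{CTWZ}, nodes also choose how many links to place. There, a node with in-links only links back to in-neighbors, so these questions do not arise. Existence of equilibria for a general class of games on Markov chains is proved in \cite{CQS}, and undirected PageRank games are studied in \cite{AIP}. The recent works \cite{ACHR,BWT} treat Katz-type centralities, which lead to core-periphery and hierarchical equilibria.

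The locality bound of \cite{CCCF} uses only the optimality of node $i$, and under that hypothesis it is exact (Example \ref{ex:path}). Our improvement comes from the optimality of the nodes that receive a link from $i$ and do not return it. Such a node must prefer each of its out-neighbors to $i$. We show that this forces the logarithm of the attractiveness to $i$ to grow at least like the Fibonacci numbers along a typical return walk. We borrow the ranking description of best responses from \cite{CCCF,KNV}. We also use two classical devices: a conditioned random walk in the sense of Doob \cite{Doob}, and the transversal designs given by lines over a finite field.

Section \ref{sec:graph} collects notation and estimates on walks, and Section \ref{sec:game} recalls the game. Section \ref{sec:upper} proves the locality bound (Theorem \ref{thm:upper}). Section \ref{sec:lower} constructs equilibria with long return paths (Theorem \ref{thm:lower}) and with few undirected links (Theorem \ref{thm:recip}). Section \ref{sec:conclusion} lists some open problems.

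Logarithms without a base are natural. The constants implied by $O(\cdot)$ always depend on $\beta$ and on nothing else.

\section{Graphs, Walks, and PageRank Centrality}\label{sec:graph}
Graphs are finite and directed, without self-loops or parallel links. The node set is $\mc V$, and $n=|\mc V|$. We write $y\to v$ if $(y,v)$ is a link, and denote by $x_v$ and $\mc I_v$ the sets of out-neighbors and in-neighbors of $v$. Two nodes are \emph{joined}, or form an \emph{undirected link}, if each links to the other. A \emph{clique} is a set of pairwise joined nodes. The length of a shortest walk from $y$ to $v$ is $\dist(y,v)$.

Consider a graph with adjacency matrix $A$ and all out-degrees equal to $d$. For a \emph{discount factor} $\beta$ in $(0,1)$, put
$$\lambda=\beta/d\,,\qquad G=(I-\lambda A)^{-1}=\sum_{t\ge0}(\lambda A)^t\,.$$
Thus $G_{yv}$ is the total weight of the walks from $y$ to $v$, where a walk of length $t$ has weight $\lambda^t$. The rows of $G$ sum to $1/(1-\beta)$, and
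\begin{equation}\label{eq:step}
G_{yv}=\lambda\sum_{u\in x_y}G_{uv}\,,\qquad y\ne v\,.
\end{equation}
Given a probability vector $\eta$, which we always assume to have positive entries, the \emph{PageRank centrality} of $v$ is $\pi_v=(1-\beta)\sum_y\eta_yG_{yv}$.

\begin{lemma}\label{lem:basic}
In a graph with all out-degrees equal to $d$:
\begin{enumerate}
\item[(i)] $((\lambda A)^t)_{yv}\le\lambda\beta^{t-1}$ for $t\ge1$. Hence $G_{yv}\le\lambda/(1-\beta)$ if $y\ne v$. Moreover, $G_{yv}\ge\lambda$ if $y\to v$;
\item[(ii)] for all nodes $y,i$ and every $m>0$,
$$\sum_{v:\,G_{vi}\ge m}G_{yv}\le\frac{G_{yi}}{(1-\beta)m}\,;$$
\item[(iii)] if $v\in\mc S\subsetneq\mc V$, then
$$\max_{y\notin\mc S}G_{yv}\le\frac{\lambda}{1-\beta}\,\max_{y\notin\mc S}\sum_{u\in x_y\cap\mc S}G_{uv}\,.$$
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(i)} There are at most $d^{t-1}$ walks of length $t$ from $y$ to $v$, and a link is a walk of weight $\lambda$.

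\emph{(ii)} Let $p$ be the total weight of the walks from $y$ that end at their first visit to $\{v:G_{vi}\ge m\}$. Splitting walks at that visit shows that $G_{yi}\ge pm$ and that the left-hand side is at most $p/(1-\beta)$.

\emph{(iii)} Apply \eqref{eq:step} at a maximizer $y\notin\mc S$. The terms with $u\notin\mc S$ contribute at most $\beta G_{yv}$.
\end{proof}

In particular, if every node outside $\mc I_v\cup\{v\}$ has at most $c$ links into $\mc I_v$, then \emph{(i)} and \emph{(iii)} give
\begin{equation}\label{eq:codeg}
G_{yv}\le\frac{c\lambda^2}{(1-\beta)^2}\,,\qquad y\notin\mc I_v\cup\{v\}\,.
\end{equation}

\section{The Homogeneous Centrality Game}\label{sec:game}
In the \emph{centrality game} $\Gamma(\mc V,\beta,\eta,d\cdot\mathbf 1)$, each node $i$ chooses a set $x_i\subseteq\mc V\setminus\{i\}$ of $d$ out-neighbors and receives the utility $\pi_i$. We identify a configuration $x=(x_i)_{i\in\mc V}$ with its graph. It is a \emph{Nash equilibrium} if every $x_i$ is a best response, and a \emph{strict} one if every $x_i$ is the unique best response. The next statement is \cite[Proposition 2]{CCCF}, written in terms of $G$ rather than hitting times.

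\begin{proposition}\label{prop:br}
The action $x_i$ is a best response in $x$ if and only if $G_{ui}\ge G_{yi}$ for all $u\in x_i$ and $y\notin x_i\cup\{i\}$. It is the unique best response if and only if all these inequalities are strict.
\end{proposition}
\begin{proof}
Let $h_y=G_{yi}/G_{ii}$. This is the weight of the walks from $y$ that end at their first visit to $i$, so it does not depend on $x_i$. From $G_{ii}=1+\lambda\sum_{u\in x_i}G_{ui}$ we get
$$\pi_i=\frac{(1-\beta)\sum_y\eta_yh_y}{1-\lambda\sum_{u\in x_i}h_u}\,.$$
Hence the best responses are the maximizers of $\sum_{u\in x_i}h_u$.
\end{proof}

Let $c_2(x)$ be the number of undirected links of $x$, and define the \emph{return radius}
$$\rho(x)=\max\{\dist(j,i):\ i\to j,\ \dist(j,i)<\infty\}\,.$$
If $x$ is strongly connected, the maximum runs over all links. By \cite[Theorem 1]{CCCF}, every Nash equilibrium has $\rho(x)\le d$. By \cite[Corollary 4]{CCCF}, every strongly connected Nash equilibrium has $2c_2(x)\ge n$. The first bound cannot be improved by looking at a single player.

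\begin{example}\label{ex:path}
Take nodes $i=v_0,v_1,\dots,v_d$ and a separate clique of $d+1$ nodes. For $k\ge1$, let $v_k$ link to $v_{k-1}$ and to $d-1$ nodes of the clique. The unique best response of $i$ is $\{v_1,\dots,v_d\}$, and $\dist(v_d,i)=d$.
\end{example}

\section{Locality of Nash Equilibria}\label{sec:upper}
In this section, we fix a Nash equilibrium $x$ and a link $(i,j)$ with $2\le\dist(j,i)<\infty$. Our aim is to bound $\dist(j,i)$.

\subsection{Constraints Imposed by One-Way Links}
Let $\mc W=\{v\in x_i:v\not\to i\}$, so that $j\in\mc W$. Proposition \ref{prop:br}, applied to the players in $\mc W$, gives
\begin{equation}\label{eq:reject}
G_{uv}\ge G_{iv}\ge\lambda\,,\qquad v\in\mc W,\ u\in x_v\,.
\end{equation}
Let $\theta=\min_{v\in x_i}G_{vi}$, which is the $d$-th largest of the numbers $G_{vi}$ with $v\ne i$. If $v\in\mc W$, the $d$ nodes $u\in x_v$ differ from $i$. By Lemma \ref{lem:basic}\emph{(ii)} and \eqref{eq:reject}, they satisfy $G_{ui}\ge(1-\beta)G_{uv}G_{vi}\ge(1-\beta)\lambda G_{vi}$. Hence $\theta\ge(1-\beta)\lambda G_{vi}$, and taking $v=j$ shows that $\theta>0$. Put
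$$F(v)=G_{vi}/\theta\,,\qquad Y(v)=\log F(v)\,.$$
Then
\begin{equation}\label{eq:range}
F(j)\ge1\,,\qquad F\le1\ \text{ outside }x_i\cup\{i\}\,,\qquad F\le\frac{d}{\beta(1-\beta)}\ \text{ on }\mc W\,,
\end{equation}
and Lemma \ref{lem:basic}\emph{(ii)} reads
\begin{equation}\label{eq:level}
\sum_{v:\,F(v)\ge m}G_{yv}\le\frac{F(y)}{(1-\beta)m}\,,\qquad y\in\mc V,\ m>0\,.
\end{equation}
Choose an integer $Y_*\ge100$, depending on $\beta$ only, such that $\frac{e}{1-\beta}\sum_{k\ge Y_*}e^{-\sqrt k}\le\frac18$. Define
$$\mc U=\{v\in\mc W:Y(v)\ge Y_*\}\,,\qquad\kappa(z)=z-\sqrt z\,,\qquad\psi(v)=e^{\kappa(Y(v))}\quad(v\in\mc U)\,.$$
Since $\mc U\subseteq x_i$, we have $\lambda|\mc U|\le1$.

\begin{lemma}\label{lem:key}
The following inequalities hold:
\begin{enumerate}
\item[(i)] $\sum_{v\in\mc U}G_{yv}\psi(v)\le F(y)/8$ for every $y$ in $\mc V$;
\item[(ii)] for every $u$ in $\mc U$,
$$\lambda^2\sum_{\substack{w,v\in\mc U\\ w\to v\to u,\ u\not\to w}}\psi(v)\le\frac18\,.$$
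\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(i)} If $k\le Y(v)<k+1$, then $\psi(v)\le e^{k+1-\sqrt k}$. Apply \eqref{eq:level} with $m=e^k$ and sum over $k\ge Y_*$.

\emph{(ii)} Fix $v\in\mc U$ with $v\to u$. Expand both sides of $G_{iv}\le G_{uv}$ by \eqref{eq:step} and cancel the common terms. This gives the second inequality in
$$\lambda\,|\{w\in\mc U:w\to v,\ u\not\to w\}|\le\sum_{w\in x_i\setminus x_u}G_{wv}\le\sum_{y\in x_u\setminus x_i}G_{yv}\,,$$
while the first follows from Lemma \ref{lem:basic}\emph{(i)}. Multiply by $\lambda\psi(v)$ and sum over $v$. By \emph{(i)}, the result is at most $\frac\lambda8\sum_{y\in x_u\setminus x_i}F(y)$. As $u\not\to i$, each of these at most $d$ nodes has $F(y)\le1$ by \eqref{eq:range}.
\end{proof}

\subsection{A Random Return Walk}
Choose a walk $(V_0,\dots,V_T)$ from $j$ to $i$ at random, giving each such walk probability $\lambda^T/G_{ji}$. The walk may visit $i$ more than once. A \emph{segment} is a run of consecutive nodes of this walk. By summing over what precedes and follows it, we see that the expected number of occurrences of a given walk $(v_0,\dots,v_m)$ as a segment is
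\begin{equation}\label{eq:occ}
G_{jv_0}\,\lambda^m\,F(v_m)/F(j)\,.
\end{equation}

Lemma \ref{lem:key}\emph{(ii)} says nothing about two steps that lie on a $3$-cycle, so we first show that these are rare. Call a time $t$ \emph{triangular} if $V_t,V_{t+1},V_{t+2}\in\mc U$ and $V_{t+2}\to V_t$.

\begin{lemma}\label{lem:tri}
The expected number of triangular times is at most a constant $B$ depending on $\beta$ only.
\end{lemma}
\begin{proof}
By \eqref{eq:occ} and \eqref{eq:level}, the expected number of times $t$ with $V_{t+1}\in\mc U$ and $F(V_t)\ge F(V_{t+1})$ is at most
$$\sum_{v\in\mc U}\frac{\lambda F(v)}{F(j)}\sum_{w:\,F(w)\ge F(v)}G_{jw}\le\frac1{1-\beta}\,.$$
Each such step is involved in at most two triangular times. It remains to count the \emph{increasing} triangular times, for which $F(V_t)<F(V_{t+1})<F(V_{t+2})$.

For $m>0$, the expected number of $t$ with $F(V_t)\ge m>F(V_{t+1})$ is at most
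$$\frac{\lambda dm}{F(j)}\sum_{w:\,F(w)\ge m}G_{jw}\le\frac{\beta}{1-\beta}\,.$$
Downward and upward crossings of a level alternate. Hence the number $N_m$ of times $t$ with $F(V_t)<m\le F(V_{t+1})$ satisfies $\E N_m\le1/(1-\beta)$.

Fix an integer $p$ with $\beta^p\le(1-\beta)/2$. If $u\in\mc U$ and $u\to w$, then $G_{wu}\ge\lambda$ by \eqref{eq:reject}. By Lemma \ref{lem:basic}\emph{(i)}, walks longer than $p$ contribute at most $\lambda/2$ to $G_{wu}$, so
$$\lambda\le2\sum_{s=1}^p((\lambda A)^s)_{wu}\,.$$
Use this to replace one factor $\lambda$ in \eqref{eq:occ} for the walks $(w,v,u)$. For a given $v\in\mc U$, the expected number of increasing triangular times with $V_{t+1}=v$ is then at most
$$2\lambda\sum_{s=1}^p\ \sum_{\substack{w,u\\F(w)<F(v)<F(u)}}G_{jw}((\lambda A)^s)_{wu}\frac{F(u)}{F(j)}
=2\lambda\sum_{s=1}^p\E\,\big|\{t:F(V_t)<F(v)<F(V_{t+s})\}\big|\,.$$
The last set has at most $sN_{F(v)}$ elements, so this is at most $\lambda p(p+1)/(1-\beta)$. Summing over $v\in\mc U$ proves the claim with $B=(2+p(p+1))/(1-\beta)$.
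\end{proof}

Call a walk $(v_0,\dots,v_m)$ \emph{open} if its nodes lie in $\mc U$ and $v_{a+2}\not\to v_a$ for all $a$. Call it \emph{slow} if it is open, its length $m=2k+1$ is odd, and
$$F(v_{2k+1})<\psi(v_0)\psi(v_2)\cdots\psi(v_{2k})\,.$$

\begin{lemma}\label{lem:slow}
The random walk has a slow segment with probability at most $1/7$.
\end{lemma}
\begin{proof}
By \eqref{eq:occ}, the expected number of slow segments of length $2k+1$ is at most
$$\Bigg(\sum_{v_0\in\mc U}\frac{G_{jv_0}\psi(v_0)}{F(j)}\Bigg)\cdot\Bigg(\lambda\sum_{(v_1,\dots,v_{2k+1})\text{ open}}\ \prod_{a=1}^k\lambda^2\psi(v_{2a})\Bigg)\,.$$
The first factor is at most $1/8$ by Lemma \ref{lem:key}\emph{(i)}. In the second, drop the conditions $v_{2a+2}\not\to v_{2a}$. Sum over $(v_1,v_2)$ for fixed $v_3$, then over $(v_3,v_4)$ for fixed $v_5$, and so on. Lemma \ref{lem:key}\emph{(ii)} bounds this factor by $8^{-k}\lambda|\mc U|\le8^{-k}$. Finally, $\sum_{k\ge0}8^{-k-1}=1/7$.
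\end{proof}

\subsection{The Upper Bound on the Return Radius}
The golden ratio enters through the following elementary fact.

\begin{lemma}\label{lem:fib}
Let $y_0,\dots,y_m\ge100$. Suppose that, for $1\le k\le m$,
$$y_k\ge S_k:=\kappa(y_{k-1})+\kappa(y_{k-3})+\cdots\,,$$
where the sum stops at index $0$ or $1$. Then $y_m\ge\varphi^my_0/8$.
\end{lemma}
\begin{proof}
The case $m=0$ is trivial. Put $a_k=\varphi^ky_0/8$. For $k\ge1$ we have $a_k\ge16$, so $4\sqrt{a_k}\le a_k$. We show by induction that $S_k\ge a_k+4\sqrt{a_k}$. As $\kappa(z)\ge0.9z$ for $z\ge100$, both $S_1$ and $S_2$ are at least $0.81y_0\ge2a_2$, which settles $k\le2$. For $k\ge3$, monotonicity of $\kappa$ on $[1,\infty)$ gives $\kappa(y_{k-1})\ge\kappa(a_{k-1}+4\sqrt{a_{k-1}})\ge a_{k-1}+2\sqrt{a_{k-1}}$. Since $a_k=a_{k-1}+a_{k-2}$,
$$S_k=\kappa(y_{k-1})+S_{k-2}\ge a_k+\big(2\varphi^{-1/2}+4\varphi^{-1}\big)\sqrt{a_k}\,,$$
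and $2\varphi^{-1/2}+4\varphi^{-1}>4$.
\end{proof}

\begin{theorem}[\textbf{Locality of Nash equilibria}]\label{thm:upper}
For every $\beta$ in $(0,1)$ there is a constant $C$ such that, for all $d\ge2$, every Nash equilibrium $x$ of a game $\Gamma(\mc V,\beta,\eta,d\cdot\mathbf1)$ satisfies
$$\rho(x)\le\log_\varphi\log d+C\,.$$
\end{theorem}
\begin{proof}
It suffices to bound $\dist(j,i)$ for the link fixed above. Choose an integer $t_*$, depending on $\beta$ only, with $e^{Y_*}\beta^{t_*}\le(1-\beta)/4$. The probability that $t\le T$ and $V_t=v$ is $((\lambda A)^t)_{jv}F(v)/F(j)$. Since $F(j)\ge1$, the probability that $Y(V_t)<Y_*$ for some $t$ with $t_*\le t\le T$ is at most $\sum_{t\ge t_*}\beta^te^{Y_*}\le1/4$. By Lemmas \ref{lem:tri} and \ref{lem:slow}, Markov's inequality, and $\frac14+\frac14+\frac17<1$, some walk from $j$ to $i$ has $Y(V_t)\ge Y_*$ for all $t\ge t_*$, at most $4B$ triangular times, and no slow segment.

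On this walk, let $\tau$ be the first time with $V_\tau\to i$, so that $\dist(j,i)\le\tau+1$. We may assume $\tau>t_*$. For $t_*\le t<\tau$, the node $V_t$ is neither $i$ nor an in-neighbor of $i$, and $F(V_t)>1$. By \eqref{eq:range}, it lies in $x_i$, hence in $\mc U$.

Cut the segment $(V_{t_*},\dots,V_{\tau-1})$ at $V_{t+1}$ for every triangular time $t$ in it. We obtain at most $4B+1$ open pieces, consecutive ones sharing an endpoint. As no segment is slow, the values of $Y$ along each piece satisfy the hypothesis of Lemma \ref{lem:fib}. Multiplying the resulting inequalities and using \eqref{eq:range},
$$8^{-4B-1}\varphi^{\tau-1-t_*}Y_*\le Y(V_{\tau-1})\le\log\frac{d}{\beta(1-\beta)}=O(\log d)\,.$$
Hence $\tau\le\log_\varphi\log d+O(1)$.
\end{proof}

\section{Extremal Strict Nash Equilibria}\label{sec:lower}
In this section, $\beta$ is fixed and $\eps$ is a negative power of $2$, sufficiently small in terms of $\beta$. The constants in $O(\cdot)$ do not depend on $\eps$.

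\subsection{Two Tools}
The first tool handles the nodes that reciprocate all their in-links.

\begin{lemma}\label{lem:suff}
Let $v$ be a node of a configuration $x$ with $\mc I_v\subseteq x_v$, and put $\mc J=x_v\setminus\mc I_v$. Then $x_v$ is the unique best response of $v$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\mc J$ is empty, and every node outside $x_v\cup\{v\}$ has at most $(1-\beta)^2d$ links into $\mc I_v$;
\item[(ii)] every node of $\mc J$ has exactly $r$ links into $\mc I_v$, where $6/(1-\beta)^2\le r\le d$, and every node outside $x_v\cup\{v\}$ has at most $3$ links into $\mc I_v$ and at most $(1-\beta)^3d/4$ links into $\mc J$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Proposition \ref{prop:br}. Let $y\notin x_v\cup\{v\}$.

\emph{(i)} By \eqref{eq:codeg}, $G_{yv}\le d\lambda^2<\lambda$, while $G_{uv}\ge\lambda$ for $u\in x_v$.

\emph{(ii)} We have $G_{uv}\ge r\lambda^2$ for all $u\in x_v$. By \eqref{eq:codeg}, $G_{uv}\le r\lambda^2/(1-\beta)^2$ for $u\in\mc J$. Lemma \ref{lem:basic}\emph{(iii)} with $\mc S=x_v\cup\{v\}$ then gives $G_{yv}\le(3/(1-\beta)^2+r/4)\lambda^2<r\lambda^2$.
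\end{proof}

The second tool raises all out-degrees to $d$. Let $\mc H$ be a strongly connected graph with out-degrees $d_v\le d$, and put $\Delta=\max_v(d-d_v)$. Take one copy of $\mc H$ for each $\sigma\in\{0,1\}^\Delta$. Join $(v,\sigma)$ and $(v,\sigma')$ whenever $\sigma$ and $\sigma'$ differ in exactly one coordinate, and this is one of the first $d-d_v$. The resulting \emph{completion} of $\mc H$ is strongly connected and has all out-degrees equal to $d$.

By symmetry, it suffices to check best responses in the copy $\sigma=0$, which we identify with $\mc H$. Call the other nodes \emph{external}, and let $\mc P_v$ be the set of external nodes joined to $v\in\mc H$. The definition directly gives the following property.
\begin{itemize}
\item[(P)] An external node has at most one link into $\mc H$, and at most two links into $\mc H\cup\mc P_v$. No node of $\mc H$ other than $v$ has a link into $\mc P_v$.
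\end{itemize}

\subsection{Equilibria with a Large Return Radius}
We build a graph in which a root links to $l$ layers, the $k$-th of which lies at distance $k$ from it. A node in a deep layer is tempted to link back to the root, because the root links to many of its in-neighbors. Auxiliary nodes called relays supply two-step walks that make its current out-neighbors still more attractive. Further nodes called guides make the links of the relays optimal.

Let $\Phi_1=\Phi_2=1,\Phi_3=2,\dots$ be the Fibonacci numbers. Let $l\ge3$, put $\gamma_k=6\Phi_{l+2-k}$ for $0\le k\le l+1$, and assume that
\begin{equation}\label{eq:dlarge}
d\ge\eps^{-\gamma_0-\gamma_1}=\eps^{-6\Phi_{l+3}}\,.
\end{equation}
Let $D\ge d$ be the power of $2$ with $1\le\lambda D<2$, and define
$$q=\eps^3D\,,\qquad L=\eps^{-2}\,,\qquad t_k=\eps^{\gamma_k}D\,,\qquad s_k=\eps^{\gamma_{k-1}+\gamma_k-2}D\,.$$
All these are positive integers and powers of $2$. Both $t_k$ and $s_k$ are nondecreasing in $k$, with $t_1\ge\eps^{-30}$, $t_l=\eps^6D$, and $s_l=\eps^{16}D$. Since $\gamma_{k-1}=\gamma_k+\gamma_{k+1}$, for $2\le k\le l$ we have
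\begin{equation}\label{eq:par}
\begin{gathered}
t_{k-1}\le\eps^6t_k\,,\qquad s_k\le\eps^4t_{k-1}\,,\qquad s_{k+1}=\eps^{-2}t_{k-1}\,,\\
qs_k=\eps t_{k-1}t_k\,,\qquad\lambda t_kt_{k+1}\le2t_{k-1}\,.
\end{gathered}
\end{equation}
The graph $\mc H$ has four kinds of nodes.

\medskip\noindent\emph{Layers.} For $1\le k\le l$, the layer $\mc L_k$ has $2^{k-l}t_l$ nodes, placed at equally spaced points of $[0,1)$ starting from $0$. Divide $[0,1)$ into $2^{k-l}t_l/t_k$ equal half-open intervals. The nodes of $\mc L_k\cup\mc L_{k+1}$ in one such interval form a clique, called a \emph{$k$-block}; here $\mc L_{l+1}=\emptyset$. A $k$-block has $t_k$ nodes in $\mc L_k$ and, if $k<l$, it has $2t_k$ nodes in $\mc L_{k+1}$. By \eqref{eq:par}, the intervals used for $k-1$ refine those used for $k$. For $k\ge2$, we also partition $\mc L_k$ into \emph{cells} of $s_k$ consecutive nodes. Each cell lies in one $(k-1)$-block and in one $k$-block.

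\medskip\noindent\emph{Root.} A node $o$ links to all layer nodes, and the nodes of $\mc L_1$ link to $o$.

\medskip\noindent\emph{Relays.} Let $u\in\mc L_j$, and let $2\le k\le l$ with $|k-j|\le1$. The nodes of $\mc L_k$ that share a block with $u$, including $u$ if $k=j$, form a union of cells. There are $2t_{k-1}$ such nodes if $j=k-1$, and $t_k$ otherwise. For each pair $(u,k)$, create $L$ cliques of $q$ new nodes. These cliques are \emph{teams}, and their members are \emph{relays}. Join each relay to its \emph{owner} $u$. Each team \emph{serves} the cells just described: its members are assigned to these cells in equal numbers, and every relay links to all nodes of its assigned cell. By \eqref{eq:par}, the number of members of a team assigned to one cell is
\begin{equation}\label{eq:share}
\eps t_k/2\quad\text{if }j=k-1\,,\qquad\qquad\eps t_{k-1}\quad\text{if }j\in\{k,k+1\}\,.
\end{equation}

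\medskip\noindent\emph{Guides.} For $k\ge2$, all nodes of $\mc L_k$ have so far the same out-degree, which is at most $4t_l+3Lq\le d/2$. Write its difference from $d$ as a sum of $r_k$ integers in $[q,2q]$. Then $\beta\eps^{-3}/8\le r_k\le\eps^{-3}\le q$. For each cell of $\mc L_k$, create $r_k$ cliques of these sizes. Their members are the \emph{guides} of the cell, and each is joined to every node of the cell.

Index these cliques by distinct elements $z$ of the field $\F_q$, and label $q$ members of each clique by $\F_q$. Label the members of each team by $\F_q$ as well. At most $4Lt_k\le q$ teams serve the cell, so we can give them distinct \emph{slopes} in $\F_q$. A relay assigned to the cell, with label $a$ and in a team of slope $b$, is joined to the guide $a+bz$ of clique $z$, for every $z$. This ensures the following property.
\begin{itemize}
\item[(G)] Two relays are joined to at most one common guide, and a guide is joined to at most one member of each team.
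\end{itemize}

The undirected links of $\mc H$ already connect all its nodes. The nodes of $\mc L_2,\dots,\mc L_l$ have out-degree $d$ in $\mc H$, and all others have out-degree $O(\eps d)$. Let $x$ be the completion of $\mc H$. The next three lemmas show that $x$ is a strict Nash equilibrium.

\begin{lemma}\label{lem:aux}
Every guide, relay, and node of $\mc L_1$ plays its unique best response in $x$.
\end{lemma}
\begin{proof}
If $v$ is a guide or lies in $\mc L_1$, then $\mc I_v=x_v$. By (P), every other node has $O(\eps d)$ links into $\mc I_v$, so Lemma \ref{lem:suff}\emph{(i)} applies.

Let $v$ be a relay with owner $u$ and cell $\mc Q\subseteq\mc L_k$. Then $\mc I_v$ consists of $u$, the teammates of $v$, $r_k$ guides, and $\mc P_v$. It is contained in $x_v$, and $\mc J=\mc Q\setminus\{u\}$. Every node of $\mc J$ has exactly $r_k+1$ links into $\mc I_v$, namely to $u$ and to those guides. Now let $y\notin x_v\cup\{v\}$. Within $\mc I_v$, by (G) and (P), it can link only:
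\begin{itemize}
\item to $u$, if $y$ is the root or a layer node;
\item to $u$ and one guide, if $y$ is a relay;
\item to $u$, one teammate of $v$, and one guide in its own clique, if $y$ is a guide;
\item to two nodes, if $y$ is external.
\end{itemize}
As $|\mc J|\le\eps^{16}D$, Lemma \ref{lem:suff}\emph{(ii)} applies.
\end{proof}

\begin{lemma}\label{lem:root}
The root plays its unique best response in $x$.
\end{lemma}
\begin{proof}
Put $h_k=\lambda\prod_{j=1}^{k-1}(\lambda t_j)$. Counting the walks that descend through the layers gives $G_{vo}\ge h_k$ for $v\in\mc L_k$. Also $G_{vo}\ge h_1$ for $v\in\mc P_o$. Hence $G_{vo}\ge h_l$ on $x_o$, and it suffices to prove that $M<h_l$, where $M=\max\{G_{yo}:y\notin x_o\cup\{o\}\}$.

We have $\lambda t_j\ge\eps^{\gamma_j}$ and, by downward induction on $k$, $\sum_{j=k}^{l-1}\gamma_j=\gamma_{k-1}+\gamma_k-18$. Thus $h_k\le\eps^{18-\gamma_{k-1}-\gamma_k}h_l$. Together with \eqref{eq:dlarge}, this yields
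$$\lambda s_kh_k\le2\eps^{16}h_l\,,\qquad\lambda^2=\lambda h_1\le2\eps^{18}h_l\,.$$
Let $\mu_k=\max_{v\in\mc L_k}G_{vo}/h_k$ and $\mu=\max_k\mu_k\ge1$. A node outside $x_o\cup\{o\}$ does not link to $o$, and its links into $x_o$ go to at most one cell and at most two further nodes. By Lemma \ref{lem:basic}\emph{(iii)}, $M=O(\eps^{16})\mu h_l$.

For $k\ge2$, a node of $\mc L_k$ has $t_{k-1}$ links into $\mc L_{k-1}$ and at most $3t_k$ links into $\mc L_k\cup\mc L_{k+1}$. Its other links leave $x_o\cup\{o\}$. So \eqref{eq:step} gives
$$\mu_k\le\mu_{k-1}+3\lambda t_k\mu+M/h_k\,.$$
Now $\mu_1\le1/(1-\beta)$, $\sum_k\lambda t_k=O(\eps^6)$, and $\sum_kh_l/h_k\le2$. Therefore $\mu\le1/(1-\beta)+O(\eps^6)\mu$. It follows that $\mu=O(1)$ and $M=O(\eps^{16})h_l<h_l$.
\end{proof}

\begin{lemma}\label{lem:layer}
Every node $v\in\mc L_k$ with $k\ge2$ plays its unique best response in $x$.
\end{lemma}
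\begin{proof}
Write $g(y)=G_{yv}$ and $\mc I=\mc I_v$. Let $\mc Q$ be the cell of $v$ and $\mc K$ its $k$-block. Let $\mc K^+$ be the $(k+1)$-block containing $\mc K\cap\mc L_{k+1}$, with $\mc K^+=\emptyset$ if $k=l$. Let $\mc T$ be the union of the $Lt_{k-1}$ teams that serve $\mc Q$ and have their owner in $\mc L_{k-1}$.

The set $x_v$ consists of $\mc K\setminus\{v\}$, of $t_{k-1}$ nodes of $\mc L_{k-1}$, of the relays owned by $v$, and of the guides of $\mc Q$. The set $\mc I$ consists of $x_v$, of the root, and of the \emph{foreign} relays, which are those assigned to $\mc Q$ and not owned by $v$.

\medskip\noindent\emph{Step 1: nodes that do not link to $v$.} Let $y\notin\mc I\cup\{v\}$. We count its links into $\mc I$ and $\mc T$.
\begin{itemize}
\item If $y$ is external, it has at most one link into $\mc I\cup\mc T$.
\item If $y$ is a layer node, it shares no block with $v$, so none of its teams serves $\mc Q$. Its links into $\mc I\cup\mc T$ go to layer nodes or to $o$, and there are at most $4t_k$ of them. If $y\notin\mc K^+$, it can be joined to nodes of $\mc K$ only through its $(k-1)$-block, and the count is at most $3t_{k-1}+1$.
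\item If $y$ is a guide, its links into $\mc I$ go to at most $s_{k+1}$ nodes of its cell and, by (G), to at most $L$ relays owned by $v$. By (G), it has at most $Lt_{k-1}$ links into $\mc T$.
\item If $y$ is a relay, its links into $\mc I$ can go only to its owner, to at most $s_{k+1}$ nodes of its cell, and to teammates assigned to $\mc Q$. By \eqref{eq:share}, there are at most $\eps t_k/2$ such teammates. If $y\notin\mc T$, there are at most $\eps t_{k-1}$, and $y$ has no link into $\mc T$.
\end{itemize}
By \eqref{eq:par}, $y$ has at most $4t_k$ links into $\mc I$, and at most $\eps t_k$ if it is not a layer node. If $y\notin\mc T\cup\mc K^+$, it has $O(\eps^{-2}t_{k-1})$ links into $\mc I\cup\mc T$.

From \eqref{eq:codeg} and \eqref{eq:par}, we first get
\begin{equation}\label{eq:g1}
g(y)=O(\lambda^2t_k)\quad\text{for }y\notin\mc I\cup\{v\}\,,\qquad
\sum_{y\in\mc K^+\setminus\mc K}g(y)=O(\lambda^2t_kt_{k+1})=O(\lambda t_{k-1})\,.
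\end{equation}
In particular, $g(y)=O(\eps^6\lambda)<\lambda$ outside $\mc I\cup\{v\}$, so these nodes rank strictly below all of $x_v$. We also need three finer bounds for $y\notin\mc I\cup\{v\}$:
\begin{align}
g(y)&=O(\eps\lambda^2t_k)&&\text{if $y$ is not a layer node,}\label{eq:g2}\\
g(y)&=O(\eps^{-2}\lambda^2t_{k-1})&&\text{if }y\notin\mc T\cup\mc K^+,\label{eq:g3}\\
g(y)&=O(\lambda^2)&&\text{if $y$ is external.}\label{eq:g4}
\end{align}
Each follows from Lemma \ref{lem:basic}\emph{(iii)}, the counts above, and the bound $g=O(\lambda)$ on $\mc V\setminus\{v\}$. For \eqref{eq:g2}, let $\mc S$ be the union of $\mc I$ and the layers. A node outside $\mc S$ has at most $s_l+1=O(\eps^{16}/\lambda)$ links to layer nodes, and \eqref{eq:g1} applies to those not in $\mc I$. For \eqref{eq:g3}, take $\mc S=\mc I\cup\mc T\cup\mc K^+\cup\{v\}$ and use the second part of \eqref{eq:g1}. For \eqref{eq:g4}, take $\mc S=\mc H$.

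\medskip\noindent\emph{Step 2: foreign relays.} For $y\in\mc I$, put $\hat g(y)=\sum_{w\in x_y\setminus\{v\}}g(w)$. Since $g(y)=\lambda g(v)+\lambda\hat g(y)$, we may compare in-neighbors of $v$ through $\hat g$.

A node $u\in\mc K\setminus\{v\}$ has at least $t_k-2$ links into $\mc I$. A node $u\in x_v\cap\mc L_{k-1}$ links to $L\eps t_k/2$ relays assigned to $\mc Q$. Any other $u\in x_v$ links to at least $q-1$ members of its own clique, all in $\mc I$. Hence
\begin{equation}\label{eq:hat}
\hat g(u)\ge\frac{\lambda t_k}{2}\quad\text{for }u\in\mc K\setminus\{v\}\,,\qquad\hat g(u)\ge\frac{\lambda t_k}{2\eps}\quad\text{for }u\in x_v\setminus\mc K\,.
\end{equation}
A foreign relay $y$ has at most $1+s_k+r_k+\eps t_k/2\le\eps t_k$ links into $\mc I$. Its other out-neighbors, apart from $v$, are teammates or external nodes, and satisfy \eqref{eq:g2}. Thus $\hat g(y)=O(\eps\lambda t_k)$, which is below both bounds in \eqref{eq:hat}.

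\medskip\noindent\emph{Step 3: the root.} We claim that
\begin{equation}\label{eq:rest}
\sum_{y\in x_o\setminus\mc K}g(y)=O(\lambda t_{k-1})\,.
\end{equation}
The $t_{k-1}$ nodes of $x_v\cap\mc L_{k-1}$ contribute $O(\lambda t_{k-1})$, and so does $\mc K^+\setminus\mc K$ by \eqref{eq:g1}. The other layer nodes outside $\mc K$ number at most $2\eps^6D$ and contribute $O(\eps^4\lambda t_{k-1})$ by \eqref{eq:g3}. Finally, $\mc P_o$ contributes $O(\lambda)$ by \eqref{eq:g4}. This proves \eqref{eq:rest}.

It follows that $\hat g(o)=O(\lambda t_k)$, so \eqref{eq:hat} gives $\hat g(u)>\hat g(o)$ for $u\in x_v\setminus\mc K$. A node $u\in\mc K\setminus\{v\}$ links to all of $\mc K\setminus\{u\}$ and, by \eqref{eq:share}, to $L\eps t_{k-1}=t_{k-1}/\eps$ relays assigned to $\mc Q$. Cancelling the terms indexed by $\mc K\setminus\{u,v\}$, we obtain
$$\hat g(u)-\hat g(o)\ge\frac{\lambda t_{k-1}}{\eps}-g(u)-\sum_{y\in x_o\setminus\mc K}g(y)\ge\frac{\lambda t_{k-1}}{\eps}-O(\lambda t_{k-1})>0\,.$$
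So every node of $x_v$ ranks strictly above every node outside $x_v\cup\{v\}$, and Proposition \ref{prop:br} concludes the proof.
\end{proof}

\begin{theorem}[\textbf{Sharpness of the locality bound}]\label{thm:lower}
For every $\beta$ in $(0,1)$ there are constants $C$ and $d_0$ with the following property. For every $d\ge d_0$, there are a set $\mc V$ and a strongly connected configuration $x$ that is a strict Nash equilibrium of $\Gamma(\mc V,\beta,\eta,d\cdot\mathbf1)$ for every positive $\eta$, and satisfies
$$\rho(x)\ge\log_\varphi\log d-C\,.$$
\end{theorem}
\begin{proof}
Let $l$ be the largest integer satisfying \eqref{eq:dlarge}. For large $d$ we have $l\ge3$. Moreover, $\log d<6\Phi_{l+4}\log(1/\eps)\le6\varphi^{l+4}\log(1/\eps)$, so $l\ge\log_\varphi\log d-C$. By Lemmas \ref{lem:aux}--\ref{lem:layer}, the completion $x$ is a strict Nash equilibrium.

Give height $0$ to the root, and height $k$ to the nodes of $\mc L_k$ and to the relays and guides of its cells. Do the same in every copy of $\mc H$. No link lowers the height by more than one. Hence $\dist(v,o)\ge l$ for $v\in\mc L_l$, and $o\to v$.
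\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give the following.

\begin{corollary}
Fix $\beta$ in $(0,1)$. As $d\to\infty$, the largest return radius of a Nash equilibrium with common out-degree $d$, over all numbers of players, is $\log_\varphi\log d+O(1)$. The same holds if only strongly connected strict Nash equilibria are considered.
\end{corollary}

\subsection{Equilibria with Few Undirected Links}
Relays can also be made to spend almost all their links on cells, while greatly outnumbering all other nodes. This shows that the bound $2c_2(x)\ge n$ has the right order.

\begin{theorem}[\textbf{Sharpness of the reciprocity bound}]\label{thm:recip}
For every $\beta$ in $(0,1)$ there are constants $C$ and $d_0$ with the following property. For every $d\ge d_0$, there are a set $\mc V$ and a strongly connected configuration $x$ that is a strict Nash equilibrium of $\Gamma(\mc V,\beta,\eta,d\cdot\mathbf1)$ for every positive $\eta$, and satisfies $c_2(x)\le Cn$.
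\end{theorem}
\begin{proof}
Let $d\ge\eps^{-4}$, $m=\eps^{-2}$, and $r=1/(4\eps)$. Let $q$ now be the power of $2$ in $[\eps d,2\eps d)$. Write $d-mr=s_1+\dots+s_m$ with integers $1\le s_k\le\eps^2d$. For each $k$, write $d+1-s_k$ as a sum of $r$ integers in $[q,5\eps d]$. Nearly equal parts will do in both cases.

The relays are the elements of $(\F_q^2)^m$. A \emph{row} in direction $k$ is a set of $q^2$ relays that agree outside the $k$-th coordinate. For each such row, create a \emph{cell}, which is a clique of $s_k$ nodes, and $r$ cliques of guides with the sizes chosen above. Join every guide to every node of the cell. As before, index the guide cliques by distinct elements $z\in\F_q$ and label $q$ members of each by $\F_q$. A relay of the row whose $k$-th coordinate is $(a,b)$ links to all nodes of the cell, and is joined to the guide $a+bz$ of clique $z$, for every $z$.

In the resulting graph $\mc H$, relays and cell nodes have out-degree $d$, and guides have out-degree $O(\eps d)$. A relay reaches every relay in the same row through the cell and its guides, so $\mc H$ is strongly connected. Let $x$ be its completion. Lemma \ref{lem:suff}\emph{(i)} and (P) show that each guide plays its unique best response.

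Let $v$ be a relay. Then $\mc I_v$ consists of $mr$ guides, and $\mc J=x_v\setminus\mc I_v$ is a union of $m$ cells. Each node of $\mc J$ has exactly $r$ links into $\mc I_v$. Two relays share at most one row, and at most one guide of that row. Hence a node outside $x_v\cup\{v\}$ has at most one link into $\mc I_v$ and at most $\eps^2d$ links into $\mc J$. Lemma \ref{lem:suff}\emph{(ii)} applies.

Let $v$ be a cell node. Then $\mc I_v$ consists of $x_v$ and the relays of its row. Two rows share at most one relay, so a node $y\notin\mc I_v\cup\{v\}$ has at most one link into $\mc I_v$. By \eqref{eq:codeg}, $G_{yv}=O(\lambda^2)<\lambda$. A relay $w$ of the row has at most $\eps^2d+r$ links into $\mc I_v$, whereas a node $u\in x_v$ has at least $q-1$. By \eqref{eq:step},
$$G_{wv}\le\lambda G_{vv}+O(\eps^2d\lambda^2)<\lambda G_{vv}+(q-1)\lambda^2\le G_{uv}\,.$$
Thus $x$ is a strict Nash equilibrium.

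Each copy of $\mc H$ has $q^{2m}$ relays, each lying on $mr$ undirected links. It has $mq^{2m-2}(d+1)$ other nodes, each lying on $d$ undirected links. Therefore
$$\frac{2c_2(x)}{n}\le mr+\frac{md(d+1)}{q^2}\le3\eps^{-4}\,,$$
and $\eps$ depends on $\beta$ only.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For a fixed discount factor and a large common out-degree $d$, the two local features of equilibria identified in \cite{CCCF} behave very differently. Short return paths are forced: in a strongly connected equilibrium, their worst-case length is $\log_\varphi\log d+O(1)$. Reciprocity is not: all but a fraction $O(1/d)$ of the links can be one-way. Both extremes occur at strict equilibria, which the best response dynamics never leaves.

These results are asymptotic. We have not optimized the constants, and the constructions need very large $d$ and a number of players exponential in $d$. It remains open how the return radius behaves when $\beta$ tends to $1$ together with $d$, or when out-degrees are heterogeneous. We also do not know whether the constant $C$ in Theorem \ref{thm:recip} can be chosen independently of $\beta$.

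\end{document}
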